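\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ep}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Churn}{Churn}

\title{Repeated Risk-Controlled Post-Processing:\\ The Minimax Churn in Every Action Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed decision policy is rarely corrected only once, and each correction changes decisions that people rely on. We study repeated risk-controlled post-processing: chance constraints arrive one at a time, each must be met on arrival, and the cost is the churn, the total distance by which decisions move. Suppose that, in hindsight, one change to a fraction $\delta$ of the baseline's decisions would have met all constraints with relative headroom $\kappa\le1/2$. For every compact metric action space $(\A,d)$, we prove that the minimax churn is, up to universal constants,
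\[
\frac{\delta}{\kappa}\,\gamma_2\bigl(\A,\sqrt d\bigr)^2,
\]
where $\gamma_2$ is Talagrand's generic chaining functional. The number of constraints does not enter, and no convexity is assumed. The rate is $\delta\log(K)/\kappa$ for $K$ unordered actions and $\delta k/\kappa$ for a unit ball in $\mathbb R^k$. Randomization is necessary: for $\kappa<1/2$, every deterministic post-processor can be forced into unbounded churn. A rate-optimal rule switches to a randomized fallback according to an accumulated score and tunes one scalar per constraint. Calibrating that scalar on held-out data gives distribution-free risk control, and estimation errors do not accumulate in the churn.
\end{abstract}

\section{Introduction}

An organization that has settled on a decision rule usually wants to keep it. When the rule turns out to be too risky, the preferred remedy is the smallest correction that makes it acceptable. \citet{joshi} formalized this as \emph{risk-controlled post-processing}. For one chance constraint and finitely many actions, they showed that the best correction is deterministic: it replaces the baseline by a fallback where a score exceeds a threshold. They left randomized policies and continuous action spaces open.

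This paper treats both, in a setting where they change the answer. Requirements tend to be discovered gradually. One audit finds a subgroup with too many failures, the next adds a loss function, and a third adds a stress scenario. Each corrected policy becomes the next baseline. What matters to its users is the total change over the policy's lifetime, which we call \emph{churn}. If one small correction would have satisfied all the audits, can the churn be kept small without knowing the audits in advance?

Making the smallest correction each time does not achieve this, and neither does any other deterministic rule. For randomized policies, the answer is determined by one geometric quantity,
\[
\Gamma:=\gamma_2\bigl(\A,\sqrt d\bigr),
\]
where $d(a,a')$ is the cost of replacing action $a$ by $a'$. If the correction in hindsight alters a fraction $\delta$ of decisions and leaves a fraction $\kappa$ of each risk budget unused, the minimax churn has order $\delta\Gamma^2/\kappa$. In particular, bounded churn can be guaranteed if and only if $\Gamma<\infty$. For Euclidean actions, $\Gamma$ is comparable to the expected supremum of Brownian motion indexed by the action space.

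\paragraph{Contributions.}
\begin{itemize}
\item We determine the minimax churn, up to universal constants, for every compact metric action space (Theorem~\ref{thm:main}).
\item We show that deterministic post-processors suffer churn linear in the number of audits (Proposition~\ref{prop:det}).
\item We give an explicit rate-optimal post-processor. It needs no knowledge of $\delta$, $\kappa$ or the number of audits, and it changes nothing when an audit is already satisfied (Theorem~\ref{thm:upper}).
\item We give a finite-sample version whose risk guarantee holds for arbitrary fitted models. It retains the churn bound when the estimation errors fit within the unused budget (Theorem~\ref{thm:finite}).
\end{itemize}

\paragraph{Organization.}
After a review of the literature in Section~\ref{sec:related}, Section~\ref{sec:pop} states the population-level results and Section~\ref{sec:finite} the finite-sample ones. Section~\ref{sec:examples} evaluates the rate in examples, and Section~\ref{sec:discussion} lists limitations. The appendices contain the supporting lemmas and all proofs.

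\section{Related Work}\label{sec:related}

Conformal risk control and Learn-then-Test calibrate a parameter so that a user-chosen risk is bounded \citep{crc,ltt}. Extensions cover non-monotone losses \citep{nonmono,aldirawi} and long-run average risk with regret guarantees \citep{yeh}. These results do not bound the total change of the deployed policy. Churn between two consecutive models was studied by \citet{fard}. Our formulation extends that of \citet{joshi}.

The closest technical results come from online algorithms. With finitely many contexts and $K$ equidistant actions, our constraints are of the kind considered in positive body chasing. There, \citet{bbls} obtain a competitive ratio of $O(\kappa^{-1}\log(K/\kappa))$, even against a moving benchmark. We borrow their idea of paying for entropic projections with slack in the constraints. For metrical task systems \citep{bls}, the ratio on any $K$-point metric is $\Omega(\log K)$ and $O(\log^2K)$ \citep{bcr,bcll}. It is therefore infinite on every infinite action space. Nested convex body chasing \citep{bklls} has a fixed benchmark, as we do, but requires convex constraints in finite dimension.

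Our fallback is a nested logit distribution \citep{mcfadden}. It corresponds to conditional entropy regularization, which \citet{coesterlee} used on trees. Chaining was used in online learning by \citet{cl}. Our lower bound adapts the recursive random task sequences of \citet{bbm} and invokes the partitioning theorem of \citet{talagrand}. To our knowledge, the matching upper and lower bounds in terms of $\gamma_2(\A,\sqrt d)^2$ are new.

\section{Problem Formulation and Population-Level Limits}\label{sec:pop}

\subsection{Problem formulation}

The action space $(\A,d)$ is a compact metric space of diameter $D>0$. The context $X$ has law $\mu$ on a standard Borel space $\X$, and $\pi_0:\X\to\A$ is the baseline. A \emph{randomized policy} $q$ assigns a distribution $q(x)$ on $\A$ to each context. All maps are taken to be measurable. We write $\mathsf e_a$ for the point mass at $a$, identify a deterministic policy $\pi$ with $x\mapsto\mathsf e_{\pi(x)}$, and set $\ip{f}{p}:=\int f\,dp$.

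An \emph{audit} specifies an outcome $Y_t$, a loss $\ell_t$, a cutoff $c_t$ and a budget $\ep_t\in(0,1]$. Its conditional and marginal violation risks are
\[
g_t(a,x):=\P\bigl(\ell_t(a,Y_t)\ge c_t\mid X=x\bigr),
\qquad
R_t(q):=\E\ip{g_t(\cdot,X)}{q(X)}.
\]
We assume that $g_t$ is continuous in $a$, which is automatic for finite $\A$. Every such function with values in $[0,1]$ arises from a chance constraint: take $Y_t=(X,U)$ with $U$ independent and uniform on $[0,1]$, $\ell_t(a,(x,u))=g_t(a,x)-u$, and $c_t=0$. We therefore identify an audit with the pair $(g_t,\ep_t)$. Subgroup constraints and bounded reweightings of the population are included.

A \emph{post-processor} starts from $q_0=\pi_0$. After seeing audits $1,\dots,t$, it deploys a policy $q_t$, which must satisfy $R_t(q_t)\le\ep_t$. Its cost is
\[
\Churn_T:=\sum_{t=1}^T\E\,W\bigl(q_t(X),q_{t-1}(X)\bigr),
\]
where $W$ is the $1$-Wasserstein distance on $(\A,d)$. This is the expected distance traveled by an individual's action when consecutive actions are optimally coupled. Audits may depend on earlier policies, but not on individuals' random draws. For $T=1$, deterministic policies and $d(a,a')=\mathbf 1\{a\ne a'\}$, minimizing churn is the problem of \citet{joshi}.

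For $\delta\in(0,1]$ and $\kappa\in(0,1)$, call a finite sequence of audits \emph{$(\delta,\kappa)$-repairable} if some deterministic policy $\pi$ satisfies
\begin{equation}\label{eq:repair}
\P\bigl(\pi(X)\ne\pi_0(X)\bigr)\le\delta
\qquad\text{and}\qquad
R_t(\pi)\le(1-\kappa)\ep_t\quad\text{for all }t.
\end{equation}
The \emph{minimax churn} $\mathcal C(\delta,\kappa)$ is the infimum, over post-processors that meet every audit of every such sequence, of their worst-case churn on these sequences. The length of the sequences is unrestricted.

\subsection{Failure of deterministic policies}

Call a post-processor \emph{deterministic} if it uses no randomness and deploys only deterministic policies.

\begin{proposition}[Randomization is necessary]\label{prop:det}
Let $\mu$ be atomless and $\kappa<1/2$. Suppose a deterministic post-processor meets every audit of every $(\delta,\kappa)$-repairable sequence. Then for every $T$ there is such a sequence on which $\Churn_T\ge(1-2\kappa)\delta DT/4$.
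\end{proposition}

See Appendix~\ref{pf:det} for the proof.

\begin{remark}[Cycling of the threshold rule]
Let $\A=\{0,1\}$, $\pi_0\equiv0$, $\ep_t=1/2$, and let $X$ be uniform on $[0,1]$. For $x\le1/2$, let $(g_t(0,x),g_t(1,x))$ alternate between $(1,0)$ and $(0,1)$. For $x>1/2$, let it always equal $(0.8,0)$. Applied to each audit in turn, the threshold rule of \citet{joshi} only changes the left half, where the scores are largest. It alters $30\%$ of all decisions at every audit after the first. Yet the fixed policy $\mathbf 1\{x>1/4\}$ always has risk $1/4$.
\end{remark}

\subsection{The minimax churn}

A sequence $(\mathcal P_j)_{j\ge0}$ of successively finer partitions of $\A$ is \emph{admissible} if $\mathcal P_0=\{\A\}$ and $|\mathcal P_j|\le2^{2^j}$. Let $P_j(a)$ be the cell of $\mathcal P_j$ that contains $a$. Talagrand's functional for the metric $\sqrt d$ is
\begin{equation}\label{eq:gamma}
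\Gamma:=\gamma_2\bigl(\A,\sqrt d\bigr)
=\inf_{(\mathcal P_j)}\ \sup_{a\in\A}\ \sum_{j\ge0}\sqrt{2^j\diam P_j(a)},
\end{equation}
where the infimum is over admissible sequences and diameters are measured in $d$. Our main result is the following.

\begin{theorem}[Minimax churn]\label{thm:main}
There is a universal constant $c>0$ such that, for every compact $(\A,d)$, every atomless $\mu$, every baseline, every $\delta\in(0,1]$ and every $\kappa\in(0,1/2]$,
\[
c\,\frac{\delta\,\Gamma^2}{\kappa}\ \le\ \mathcal C(\delta,\kappa)\ \le\ 8\,\frac{\delta\,\Gamma^2}{\kappa}.
\]
This includes the case $\Gamma=\infty$. The lower bound also holds for post-processors that use a random seed, with both risk and churn averaged over the seed.
\end{theorem}

See Appendix~\ref{pf:main} for the proof. The last sentence covers guarantees in expectation, such as those of conformal risk control.

The lower bound places risk on clusters of actions in random bursts. Each burst is too short to be worth escaping. Bursts at fine scales occur inside bursts at coarse scales, so all scales use the same risk budget. If the bursts have total size $\Theta$, every online rule pays about $\Theta$ in risk or movement. The best fixed action collects a favorable fluctuation at every scale and saves an amount of order $\Gamma\sqrt\Theta$. The headroom absorbs only order $\kappa\Theta$ of this gap. Taking $\sqrt\Theta$ to be a small multiple of $\Gamma/\kappa$ leaves order $\Gamma^2/\kappa$ to be paid in movement.

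\subsection{A rate-optimal post-processor}\label{sec:rule}

Assume $\Gamma<\infty$. Fix an admissible sequence for which the supremum in \eqref{eq:gamma} equals some $G\le1.05\,\Gamma$. Its cells form a tree, with the cells of $\mathcal P_j$ at depth $j$. For a node $v$ of depth $j$, let $D_v$ be its diameter and $m_v$ its number of children. Set $\eta_v:=\sqrt{2^j/D_v}$, or $\eta_v:=1$ if $D_v=0$.

For a continuous function $L:\A\to\mathbb R$, define \emph{soft minima} and transition probabilities by
\begin{equation}\label{eq:softmin}
\Phi_v(L)=-\frac1{\eta_v}\log\Bigl(\frac1{m_v}\sum_{u\text{ child of }v}e^{-\eta_v\Phi_u(L)}\Bigr),
\qquad
p_L(u\mid v)=\frac{e^{-\eta_v(\Phi_u(L)-\Phi_v(L))}}{m_v}.
\end{equation}
The recursion starts from the values of $L$ on vanishingly small cells, as detailed in Appendix~\ref{app:softmin}. Write $\Phi(L)$ for the value at the root. A random descent from the root with transitions $p_L$ converges to a point of $\A$. The law $\phi_L$ of this point is our \emph{randomized fallback}.

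For a baseline action $a_0$, define the \emph{score}, the switching probability and the deployed distribution as
\begin{equation}\label{eq:gate}
\Delta:=L(a_0)-\Phi(L),\qquad
z:=1-e^{-\Delta_+/\sqrt D},\qquad
Q(L,a_0):=(1-z)\,\mathsf e_{a_0}+z\,\phi_L,
\end{equation}
where $\Delta_+:=\max\{\Delta,0\}$. Thus the baseline is kept wherever the score is not positive. The post-processor starts from $L_0=0$ and sets
\begin{equation}\label{eq:rule}
L_t:=L_{t-1}+\lambda_tg_t,
\qquad
q_t(x):=Q\bigl(L_t(\cdot,x),\pi_0(x)\bigr),
\end{equation}
where $\lambda_t\ge0$ is the smallest value for which $R_t(q_t)\le\ep_t$.

\begin{theorem}[Churn guarantee]\label{thm:upper}
For any $\mu$, the value $\lambda_t$ exists whenever some deterministic policy $\pi$ has $R_t(\pi)<\ep_t$. For every $T$, $\delta\in(0,1]$ and $\kappa\in(0,1)$ such that the first $T$ audits are $(\delta,\kappa)$-repairable, the rule \eqref{eq:rule} satisfies $\Churn_T\le8\delta\Gamma^2/\kappa$.
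\end{theorem}

See Appendix~\ref{pf:upper} for the proof. Remark~\ref{rem:all} there shows that the same bound is attainable when $q_t$ must also satisfy all earlier audits.

\begin{remark}[Origin of the square]
A node $v$ at depth $j$ contributes $\eta_vD_v$ to the sensitivity of the fallback and about $2^j/\eta_v$ to the gap between the soft and the true minimum. The churn is controlled by the product of these two sums along a branch. Our choice of $\eta_v$ makes both sums of order $\Gamma$.
\end{remark}

\section{Finite-Sample Post-Processing Algorithm}\label{sec:finite}

Now suppose that $g_t$ is unknown. At audit $t$ we receive an estimate $\hat g_t:\A\times\X\to[0,1]$ that is continuous in $a$. We also receive $n$ calibration points $(X_{t,i},Y_{t,i})$. Conditionally on the past, the audit and $\hat g_t$, these are i.i.d.\ copies of $(X,Y_t)$. The unlabeled population $\mu$ is treated as known. For a failure probability $\alpha\in(0,1)$, define
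\[
\hat R_t(q):=\frac1n\sum_{i=1}^n q(X_{t,i})\bigl(\{a:\ell_t(a,Y_{t,i})\ge c_t\}\bigr),
\qquad
r_t:=\sqrt{\frac{\log(2nt(t+1)/\alpha)}{2n}}.
\]
Algorithm~\ref{alg} runs the population rule on $\hat g_t$ and uses the calibration data to choose its nominal budget.

\begin{algorithm}
\caption{One step of repeated post-processing}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} state $L_{t-1}$, estimate $\hat g_t$, budget $\ep_t$, calibration data
\For{$\beta\in\{1/n,2/n,\dots,1\}$}
\State Apply \eqref{eq:rule} to the audit $(\hat g_t,\beta)$ to obtain $(L^\beta,q^\beta)$; skip $\beta$ if no multiplier exists
\EndFor
\State $\mathcal B_t\gets\{\beta:\hat R_t(q^\beta)+r_t\le\ep_t\}$
\State If $\mathcal B_t=\varnothing$, raise a flag and return $(L_{t-1},q_{t-1})$
\State $\hat\beta_t\gets\max\mathcal B_t$
\State \Return $(L_t,q_t)\gets(L^{\hat\beta_t},q^{\hat\beta_t})$
\end{algorithmic}
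\end{algorithm}

\begin{theorem}[Risk control and churn from samples]\label{thm:finite}
Let $e_t:=\int\sup_a|\hat g_t(a,x)-g_t(a,x)|\,d\mu(x)$. With probability at least $1-\alpha$, both of the following hold.
\begin{enumerate}
\item At every audit that is not flagged, $R_t(q_t)\le\ep_t$.
\item For all $T$, $\delta$ and $\kappa$, if a deterministic policy $\pi$ has $\P(\pi(X)\ne\pi_0(X))\le\delta$ and
\[
R_t(\pi)\le(1-\kappa)\ep_t-2r_t-2e_t-1/n\qquad\text{for all }t\le T,
\]
then none of the first $T$ audits is flagged, and $\Churn_T\le8\delta\Gamma^2/\kappa$.
\end{enumerate}
\end{theorem}

See Appendix~\ref{pf:finite} for the proof. The first part assumes nothing about the accuracy of $\hat g_t$. In the second, the errors need not be summable or even tend to zero. The required calibration size per audit grows only logarithmically in $T$.

\section{Examples}\label{sec:examples}

Let $N(r)$ be the covering number of $(\A,d)$ at radius $r$. The standard entropy bounds on $\gamma_2$ \citep[Chapter 2]{talagrand} give, up to universal constants,
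\[
\sup_{r>0}\,r\log N(r)\ \lesssim\ \Gamma^2\ \lesssim\ \Bigl(\int_0^D\sqrt{\frac{\log N(r)}{r}}\,dr\Bigr)^2.
\]
We apply these under the conditions of Theorem~\ref{thm:main}.

\paragraph{Diagnosis and routing.}
For $K\ge2$ actions at mutual distance one, $\mathcal C(\delta,\kappa)\asymp\delta\log(K)/\kappa$. Here churn is the expected number of times an individual's decision changes.

\paragraph{Doses, prices and controls.}
For a ball of radius $\varrho$ in any $k$-dimensional normed space, we have $(\varrho/r)^k\le N(r)\le(3\varrho/r)^k$ for $r\le\varrho$. Hence $\mathcal C(\delta,\kappa)\asymp\delta k\varrho/\kappa$. The upper bound applies to every finite grid in the ball, however fine. It involves no Lipschitz constant of the losses.

\paragraph{Schedules.}
Let $\A$ be a H\"older ball of smoothness $s$ on $[0,1]$, with the supremum norm, so that $\log N(r)$ has order $r^{-1/s}$. The minimax churn is finite for $s>1$ and infinite for $s<1$. Compactness alone is therefore not enough.

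\paragraph{A Gaussian formula.}
For Euclidean, $\ell_1$ and Hamming distances, there is a centered Gaussian process with $\E(B_a-B_{a'})^2=d(a,a')$. By the majorizing measure theorem \citep[Theorem 2.4.1]{talagrand}, $\E\sup_aB_a\asymp\Gamma$. Thus
\[
\mathcal C(\delta,\kappa)\asymp\frac\delta\kappa\Bigl(\E\sup_{a\in\A}B_a\Bigr)^2.
\]

\section{Discussion}\label{sec:discussion}

We have determined, for every compact action space, how much a policy must change when its risk constraints are revealed gradually. Several questions remain. The minimax value ranges over all budgets, and our hard instances use small ones. Better bounds may hold when the budgets are bounded below. The benchmark is a single policy, so drift that defeats every fixed policy is not covered. Finally, the tree can be exponentially large in the dimension of the actions, and we make no claim of computational efficiency in high dimension.

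\appendix

\section{Additional theoretical components}

\subsection{Soft minima and the switching potential}\label{app:softmin}

We use the tree of Section~\ref{sec:rule}. For a node $v$ of depth $j$, put $w_v:=\sqrt{2^jD_v}=\eta_vD_v$. Every finite path from the root is part of the path of some action. Hence $\sum_vw_v\le G$ along every finite or infinite path. In particular, $\sqrt D\le G$ and $D_v\le2^{-j}G^2$.

Choose a point $a_v$ in each cell $v$. Given a continuous $L$ and a depth $J$, assign the value $L(a_v)$ to each node of depth $J$, and apply \eqref{eq:softmin} upward. Each step of the recursion is monotone, is $1$-Lipschitz in the supremum norm, and returns a value between its smallest and largest inputs. Increasing $J$ therefore changes the values by at most the largest oscillation of $L$ on a cell of depth $J$, which tends to zero. We define $\Phi_v(L)$ as the limit. It satisfies \eqref{eq:softmin}, is monotone and $1$-Lipschitz in $L$, and obeys
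\begin{equation}\label{eq:between}
\inf_{a\in v}L(a)\le\Phi_v(L)\le\sup_{a\in v}L(a).
\end{equation}
If $(V_j)$ is the random descent with transitions $p_L$, then $(a_{V_j})$ is Cauchy, and $\phi_L$ is the law of its limit.

\begin{lemma}[Soft minimum]\label{lem:soft}
For continuous $L,L'$ and $a\in\A$:
\begin{enumerate}
\item[(a)] $\Phi(L)\le L(a)+(2\log2)G$;
\item[(b)] $\Phi(L')-\Phi(L)\ge\ip{L'-L}{\phi_{L'}}$;
\item[(c)] if $L'\ge L$, then $W(\phi_L,\phi_{L'})\le G\,(\Phi(L')-\Phi(L))$.
\end{enumerate}
\end{lemma}

Comparing both functions with $\max\{L,L'\}$ in (c) gives $W(\phi_L,\phi_{L'})\le2G\|L-L'\|_\infty$ in general. Thus $Q$ is continuous, and the policies in \eqref{eq:rule} are measurable.

\begin{lemma}[Switching potential]\label{lem:pot}
With $z$ as in \eqref{eq:gate}, define $\Psi(L,a_0):=\min\{L(a_0),\Phi(L)\}+\sqrt D\,z$. For continuous functions on $\A$:
\begin{enumerate}
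\item[(a)] $\Psi(L,a_0)\le L(a)+2.4\,G\,\mathbf 1\{a\ne a_0\}$ for all $a\in\A$;
\item[(b)] $\Psi(L',a_0)-\Psi(L,a_0)\ge\ip{L'-L}{Q(L',a_0)}$;
\item[(c)] if $0=L_0\le\dots\le L_T$, then $\sum_{t=1}^TW\bigl(Q(L_t,a_0),Q(L_{t-1},a_0)\bigr)\le3G\,\Psi(L_T,a_0)$.
\end{enumerate}
\end{lemma}

The two lemmas are proved in Appendices~\ref{pf:soft} and~\ref{pf:pot}.

\subsection{Separated trees and a hard cost process}

A \emph{separated tree} is a finite rooted tree whose leaves are points of $\A$. Each internal node $v$ has $2^{b_v}$ children for some integer $b_v\ge1$, and a scale $s_v>0$, such that:
\begin{itemize}
\item leaves below different children of $v$ are at distance at least $s_v$;
\item $s_u\le s_v/2$ for every internal child $u$ of $v$.
\end{itemize}
Its \emph{size} is the minimum, over root-to-leaf paths, of $\sum_v\sqrt{s_vb_v}$, summed over the internal nodes of the path.

\begin{lemma}[Tree extraction]\label{lem:tree}
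The supremum of the sizes of separated trees in $\A$ is at least $c_1\Gamma$, for a universal constant $c_1>0$.
\end{lemma}

\begin{lemma}[Maximum of random walks]\label{lem:walk}
Let $b\ge1$ be an integer and $y>0$. Let $S_1,\dots,S_{2^{b-1}}$ be independent copies of $\sum_{j\le\lfloor y\rfloor}\sigma_j+(y-\lfloor y\rfloor)\sigma_{\lfloor y\rfloor+1}$, where the $\sigma_j$ are independent uniform signs. Then
\[
y-\E\max_i|S_i|\le\frac{y}{1+0.3\sqrt{b/y}}.
\]
\end{lemma}

\begin{proposition}[Hard cost process]\label{prop:process}
Suppose $\A$ contains a separated tree of size $H>0$, and let $\Theta>0$. There exist an integer $T$, independent uniform sign vectors $\xi_1,\dots,\xi_T$ of finite length, and continuous functions $f_t:\A\to[0,\infty)$ determined by $\xi_1,\dots,\xi_t$, with the following properties.
\begin{enumerate}
\item[(a)] If each $p_t$ is a distribution on $\A$ determined by $\xi_1,\dots,\xi_t$ and an independent seed, then
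\[
\E\sum_{t=1}^T\ip{f_t}{p_t}+\E\sum_{t=2}^TW(p_t,p_{t-1})\ge\Theta-D.
\]
\item[(b)] Some action $a^*$, determined by $\xi_1,\dots,\xi_T$, satisfies
\[
\E\sum_{t=1}^Tf_t(a^*)\le\frac{\Theta}{1+H/(10\sqrt\Theta)}.
\]
\end{enumerate}
\end{proposition}

These three results are proved in Appendices~\ref{pf:tree}--\ref{pf:process}.

\section{Proofs}

\subsection{Proof of the deterministic lower bound}\label{pf:det}
\begin{proof}
Fix $E\subseteq\X$ with $\mu(E)=\delta$, and actions $a^+,a^-$ at distance $D$. When the deployed policy is $\pi_{t-1}$, issue the audit
\begin{equation}\label{eq:bump}
g_t(a,x)=\mathbf 1\{x\in E\}\Bigl(1-\frac{2\,d(a,\pi_{t-1}(x))}{D}\Bigr)_+,
\qquad
\ep_t=\frac{\delta}{2(1-\kappa)}.
\end{equation}
For each $x$ and $t$, at least one of $g_t(a^+,x)$ and $g_t(a^-,x)$ is zero, by the triangle inequality.

Given any finite number of these audits, partition $E$ into finitely many sets according to which of these values vanish. Since $\mu$ is atomless, each set splits into two halves of equal measure. Let $\pi$ equal $a^+$ on one half, $a^-$ on the other, and $\pi_0$ outside $E$. Then $R_t(\pi)\le\delta/2=(1-\kappa)\ep_t$ for each audit. So every prefix of the sequence is repairable, and the post-processor must meet each audit. This gives
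\[
\ep_t\ge R_t(\pi_t)\ge\delta-\frac2D\,\E\,d\bigl(\pi_t(X),\pi_{t-1}(X)\bigr).
\]
Each audit therefore costs at least $D(\delta-\ep_t)/2\ge(1-2\kappa)\delta D/4$.
\end{proof}

\subsection{Proof of the minimax theorem}\label{pf:main}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, fix $E$ with $\mu(E)=\delta$.

\emph{(a) A single audit.}
Take $g_1$ from \eqref{eq:bump}, with any budget $\ep_1>0$. Moving each context of $E$ to the farther of $a^\pm$ gives zero risk, so this audit is repairable. As above, meeting it costs at least $D(\delta-\ep_1)/2$, also for randomized policies. Letting $\ep_1\downarrow0$ gives
\begin{equation}\label{eq:trivial}
\mathcal C(\delta,\kappa)\ge\delta D/2.
\end{equation}

\emph{(b) A random repairable sequence.}
Take a separated tree of size $H>0$, and apply Proposition~\ref{prop:process} with $\sqrt\Theta=H/(60\kappa)$. Let $\Omega$ be the finite set of possible values of $\xi=(\xi_1,\dots,\xi_T)$. It is a group under coordinatewise multiplication. Partition $E$ into sets $(E_\omega)_{\omega\in\Omega}$ of equal measure, and draw $\zeta$ uniformly from $\Omega$. For $\iota>0$, define
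\[
g_t(a,x):=\frac{f_t(a;\omega\zeta)}{M}\quad\text{for }x\in E_\omega,
\qquad
\ep_t:=\frac{\delta\,(\E f_t(a^*)+\iota)}{(1-\kappa)M},
\]
and $g_t:=0$ outside $E$. The constant $M$ is large enough that $g_t\le1$ and $\ep_t\le1$.

Let $\pi$ equal $a^*(\omega\zeta)$ on $E_\omega$ and $\pi_0$ outside $E$. For each $\zeta$, the map $\omega\mapsto\omega\zeta$ is a bijection of $\Omega$. Hence $R_t(\pi)=\delta\,\E f_t(a^*)/M\le(1-\kappa)\ep_t$, and the sequence is repairable for every $\zeta$.

\emph{(c) Its churn.}
The budgets do not depend on $\zeta$, so the first $t$ audits are determined by $\zeta_1,\dots,\zeta_t$. Fix $x\in E_\omega$. Then $\xi=\omega\zeta$ is uniform, and $q_t(x)$ is determined by $\xi_1,\dots,\xi_t$ and the seed. Apply Proposition~\ref{prop:process}(a) with $p_t=q_t(x)$ and integrate over $x\in E$. This gives
\[
M\sum_{t=1}^T\E R_t(q_t)+\E\Churn_T\ge\delta(\Theta-D).
\]
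Now use $\E R_t(q_t)\le\ep_t$ and Proposition~\ref{prop:process}(b):
\[
\E\Churn_T\ge\delta\Bigl(\Theta-D-\frac{\Theta}{(1-\kappa)(1+6\kappa)}-2T\iota\Bigr).
\]
For $\kappa\le1/2$, we have $(1-\kappa)(1+6\kappa)\ge1+2\kappa$ and $1-(1+2\kappa)^{-1}\ge\kappa$. Some value of $\zeta$ gives at least the average churn. Letting $\iota\downarrow0$, we obtain
\[
\mathcal C(\delta,\kappa)\ge\delta(\kappa\Theta-D)=\frac{\delta H^2}{3600\,\kappa}-\delta D.
\]
Adding twice \eqref{eq:trivial} gives $3\,\mathcal C(\delta,\kappa)\ge\delta H^2/(3600\kappa)$. Taking the supremum over trees and applying Lemma~\ref{lem:tree} finishes the proof.
\end{proof}

\subsection{Proof of the churn guarantee}\label{pf:upper}
\begin{proof}
For a function $L$ on $\A\times\X$, write $\bar\Psi(L):=\E\,\Psi(L(\cdot,X),\pi_0(X))$. Let $\rho(\lambda)$ be the risk at audit $t$ of the policy built from $L_{t-1}+\lambda g_t$. It is continuous in $\lambda$, by continuity of $Q$ and bounded convergence. Lemma~\ref{lem:pot}(a,b) and $\bar\Psi(L_{t-1})\ge0$ give, for any deterministic $\pi$,
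\[
\lambda\rho(\lambda)\le\bar\Psi(L_{t-1}+\lambda g_t)-\bar\Psi(L_{t-1})
\le\lambda R_t(\pi)+\sum_{s<t}\lambda_s+2.4\,G.
\]
If $R_t(\pi)<\ep_t$, then $\rho(\lambda)<\ep_t$ for large $\lambda$, so $\lambda_t$ exists. By continuity, $R_t(q_t)=\ep_t$ whenever $\lambda_t>0$.

Now let $\pi$ satisfy \eqref{eq:repair}. Summing Lemma~\ref{lem:pot}(b) over $t$ and using $\bar\Psi(0)=0$ gives
\[
\sum_{t\le T}\lambda_t\ep_t=\sum_{t\le T}\lambda_tR_t(q_t)\le\bar\Psi(L_T).
\]
Lemma~\ref{lem:pot}(a), applied at $a=\pi(x)$, then gives
\[
\bar\Psi(L_T)\le\sum_{t\le T}\lambda_tR_t(\pi)+2.4\,G\delta
\le(1-\kappa)\bar\Psi(L_T)+2.4\,G\delta.
\]
Thus $\bar\Psi(L_T)\le2.4\,G\delta/\kappa$. By Lemma~\ref{lem:pot}(c) and $G\le1.05\,\Gamma$,
\[
\Churn_T\le3G\,\bar\Psi(L_T)\le7.2\,G^2\delta/\kappa\le8\,\Gamma^2\delta/\kappa.\qedhere
\]
\end{proof}

\begin{remark}[Keeping earlier audits satisfied]\label{rem:all}
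At time $t$, one may instead set $L_t=L_{t-1}+\sum_{i\le t}\lambda_{t,i}g_i$, with multipliers maximizing
\[
J(\lambda):=\bar\Psi\Bigl(L_{t-1}+\sum_{i\le t}\lambda_ig_i\Bigr)-\sum_{i\le t}\lambda_i\ep_i
\qquad\text{over }\lambda\in[0,\infty)^t.
\]
On a repairable sequence, Lemma~\ref{lem:pot}(a) bounds $J$ by a constant minus $\kappa\sum_i\lambda_i\ep_i$, so a maximizer exists. Apply Lemma~\ref{lem:pot}(b) in both orders and use continuity of $Q$. This shows that $\partial J/\partial\lambda_i$ is the risk at audit $i$ minus $\ep_i$. Hence $R_i(q_t)\le\ep_i$ for all $i\le t$, with equality if $\lambda_{t,i}>0$. The proof above then applies with sums over pairs $(t,i)$.
\end{remark}

\subsection{Proof of the finite-sample guarantee}\label{pf:finite}
\begin{proof}
At audit $t$, there are at most $n$ candidates $q^\beta$, and they are fixed before the calibration data are drawn. By Hoeffding's inequality, each violates $|\hat R_t(q^\beta)-R_t(q^\beta)|\le r_t$ with conditional probability at most $\alpha/(nt(t+1))$. With probability at least $1-\alpha$, there is no violation at any audit. On this event, the first claim is immediate.

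For the second claim, let $\beta_t$ be the largest grid point not exceeding $\ep_t-2r_t-e_t$. It exists because $R_t(\pi)\ge0$, and $\beta_t\ge\ep_t-2r_t-e_t-1/n$. The risk of $\pi$ under $\hat g_t$ is at most
\[
R_t(\pi)+e_t\le(1-\kappa)\ep_t-(2r_t+e_t+1/n)\le(1-\kappa)\beta_t.
\]
By Theorem~\ref{thm:upper}, the candidate $q^{\beta_t}$ exists. It satisfies $\hat R_t(q^{\beta_t})+r_t\le\beta_t+e_t+2r_t\le\ep_t$. So no flag is raised, and $\hat\beta_t\ge\beta_t$. The algorithm's output therefore coincides with that of \eqref{eq:rule} on the audits $(\hat g_t,\hat\beta_t)$, which are $(\delta,\kappa)$-repairable. Theorem~\ref{thm:upper} bounds the churn.
\end{proof}

\subsection{Proof of the soft minimum lemma}\label{pf:soft}
\begin{proof}
(a) Let $u$ be a child of a node $v$ of depth $j$. Since $m_v\le2^{2^{j+1}}$, and $m_v=1$ when $D_v=0$,
\[
\Phi_v(L)\le\Phi_u(L)+\frac{\log m_v}{\eta_v}\le\Phi_u(L)+(2\log2)\,w_v.
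\]
Sum along the path of $a$, and use \eqref{eq:between} and continuity of $L$.

(b) Write $p=p_L$, $p'=p_{L'}$ and $\nu_v:=\Phi_v(L')-\Phi_v(L)$. By \eqref{eq:softmin},
\begin{equation}\label{eq:ratio}
p'(u\mid v)=p(u\mid v)\,e^{\eta_v(\nu_v-\nu_u)}.
\end{equation}
Nonnegativity of relative entropy gives $\sum_up'(u\mid v)\nu_u\le\nu_v$. So along the descent $(V_j)$ with transitions $p'$, the sequence $\nu_{V_j}$ is a bounded supermartingale. By \eqref{eq:between}, it converges to the value of $L'-L$ at the limit point. Taking expectations proves (b).

(c) Now $\nu_v\ge0$ for all $v$. By \eqref{eq:ratio}, $p(u\mid v)\ge e^{-\eta_v\nu_v}p'(u\mid v)$. The total variation distance between the two transitions at $v$ is thus at most $\eta_v\nu_v$. Couple the two descents maximally for as long as they agree. If they separate at $v$, their limits are within distance $D_v$. If they never separate, their limits coincide. Therefore
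\[
W(\phi_L,\phi_{L'})\le\E\sum_{j\ge0}w_{V_j}\nu_{V_j}.
\]
Let $G_j:=G-\sum_{i<j}w_{V_i}\ge0$. Since $G_{j+1}$ is determined by $V_0,\dots,V_j$, the supermartingale property gives
\[
\E[G_{j+1}\nu_{V_{j+1}}]\le\E[G_{j+1}\nu_{V_j}]=\E[G_j\nu_{V_j}]-\E[w_{V_j}\nu_{V_j}].
\]
Summing over $j$ yields $\E\sum_jw_{V_j}\nu_{V_j}\le G\nu_{V_0}$, which is (c).
\end{proof}

\subsection{Proof of the switching potential lemma}\label{pf:pot}
\begin{proof}
We drop $a_0$ from the notation. We have $\Psi=\Phi+\psi(\Delta)$, where
\[
\psi(s):=\min\{s,0\}+\sqrt D\,\bigl(1-e^{-s_+/\sqrt D}\bigr).
\]
This function is concave and differentiable, with $\psi'(\Delta)=1-z$ and $\psi(s)\le\min\{s,\sqrt D\}$.

(a) The last bound gives $\Psi(L)\le L(a_0)$ and $\Psi(L)\le\Phi(L)+\sqrt D$. Now use Lemma~\ref{lem:soft}(a), $\sqrt D\le G$ and $1+2\log2\le2.4$.

(b) Let $\Delta'$ and $z'$ correspond to $L'$. Concavity gives $\psi(\Delta')-\psi(\Delta)\ge(1-z')(\Delta'-\Delta)$. Hence
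\begin{equation}\label{eq:concave}
\Psi(L')-\Psi(L)\ge(1-z')\bigl(L'(a_0)-L(a_0)\bigr)+z'\bigl(\Phi(L')-\Phi(L)\bigr).
\end{equation}
Apply Lemma~\ref{lem:soft}(b) to the last term.

(c) Let $z_t$ correspond to $L_t$, and put $I_t:=\Psi(L_t)-\Psi(L_{t-1})\ge0$. Changing first the switching probability and then the fallback gives
\[
W\bigl(Q(L_t),Q(L_{t-1})\bigr)\le D|z_t-z_{t-1}|+z_t\,W(\phi_{L_t},\phi_{L_{t-1}})\le D|z_t-z_{t-1}|+GI_t,
\]
by Lemma~\ref{lem:soft}(c) and \eqref{eq:concave}. Since $\min\{L_t(a_0),\Phi(L_t)\}$ is nondecreasing in $t$, we have $\sqrt D\,(z_t-z_{t-1})_+\le I_t$. Since $z_0=0$, the total decrease of $z_t$ is at most its total increase. The total movement is therefore at most $(2\sqrt D+G)\sum_tI_t\le3G\,\Psi(L_T)$.
\end{proof}

\subsection{Proof of the tree extraction lemma}\label{pf:tree}

We use the following special case of the partitioning theorem of \citet[Theorem 2.3.16]{talagrand}, with $r=6$ and a constant sequence of functionals.

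\begin{quote}
Let $(\A,\rho)$ be a metric space, and let $F$ be a nondecreasing map from its nonempty subsets to $[0,\infty)$. Suppose that
\[
F\Bigl(\bigcup_{i\le2^b}A_i\Bigr)\ge\frac23\,u\sqrt b+\min_iF(A_i)
\]
whenever $u>0$, $b\in\{2,4,8,\dots\}$, and the nonempty sets $A_1,\dots,A_{2^b}$ lie in balls of radius $u/6$ whose centers are at mutual distance at least $u$. Then $\gamma_2(\A,\rho)\le C_0\bigl(F(\A)+\diam_\rho\A\bigr)$ for a universal constant $C_0$.
\end{quote}

\begin{proof}
Take $\rho=\sqrt d$. Let $F(A)$ be the supremum of the sizes of separated trees with leaves in $A$, where a single leaf has size zero. We may assume $F(\A)<\infty$.

Consider sets $A_i$ as above. In the metric $d$, they have diameter at most $u^2/9$ and mutual distance at least $s:=4u^2/9$. Choose a separated tree in each $A_i$. Its root, if internal, has scale at most $u^2/9\le s/2$. Joining these trees under a new root of scale $s$ gives a separated tree. Its size is $\sqrt{sb}=\frac23u\sqrt b$ plus the smallest of their sizes. This verifies the hypothesis.

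A tree with two leaves at distance $D$ shows that $F(\A)\ge\sqrt D=\diam_\rho\A$. Hence $\Gamma\le2C_0F(\A)$.
\end{proof}

\subsection{Proof of the random walk lemma}\label{pf:walk}
\begin{proof}
Put $x:=0.3\sqrt{b/y}$.

\emph{Case $y\ge b$.}
Divide the terms of each $S_i$ into $b$ groups, each with at least $\lfloor y/b\rfloor\ge y/(2b)$ terms of weight one. By symmetry, each group sum can be written as its absolute value times an independent uniform sign. Khintchine's inequality $\E|\sum_ja_j\sigma_j|\ge(\sum_ja_j^2/2)^{1/2}$ \citep{szarek} shows that this absolute value has mean at least $\sqrt{y/(4b)}$.

For a given $i$, all $b$ group signs agree with probability $2^{1-b}$. So they agree for some $i$ with probability at least $1-1/e$. The first such $i$ depends only on the group signs. Therefore
\[
\E\max_i|S_i|\ge(1-1/e)\,b\sqrt{y/(4b)}\ge xy,
\]
and the claim follows from $1-x\le1/(1+x)$.

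\emph{Case $y<b$.}
Let $j:=\lceil y\rceil\le b$. We have $|S_i|=y$ when its $j$ signs agree, so the claim is trivial for $y\le1$. For $y>1$,
\[
y-\E\max_i|S_i|\le y\,(1-2^{1-j})^{2^{b-1}}\le y\,e^{-2^{b-j}}\le\frac{y}{1+2^{b-j}},
\]
and $2^{b-j}\ge b/j\ge b/(2y)\ge x$.
\end{proof}

\subsection{Proof of the hard cost process proposition}\label{pf:process}
\begin{proof}
\emph{Construction.}
Let $\tau:=\Theta/T$ and $\tau_v:=2^{\mathrm{depth}(v)}\tau$. Take $T$ large enough that $\tau_v\le s_v/8$ at every internal node. For such nodes, set
\[
k_v:=\lfloor s_v/(4\tau_v)\rfloor,\qquad h_v:=k_v\tau_v\in[s_v/8,\,s_v/4].
\]
Arrange the children of each internal node in pairs. For each round $t\le T+1$, let $\xi_t$ contain one independent uniform sign per pair. Write $\xi_{t,u}$ for this sign if $u$ is the first member of its pair, and for its negative otherwise. Let $\F_t:=\sigma(\xi_1,\dots,\xi_t)$. Round $T+1$ is auxiliary.

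The root is \emph{active} in every round. The active rounds of an internal node $v$ are divided into consecutive \emph{blocks} of $k_v$ active rounds each. If a block begins in round $t$, then each child $u$ with $\xi_{t,u}=1$ is active in all rounds of that block. Children are inactive in all other rounds.

Define the \emph{clock} $\theta_v(t)$ as $\tau_v$ times the number of active rounds of $v$ up to time $t$. The root's clock is $\tau t$. For a leaf $a$, set
\[
f_t(a):=\theta_a(t)-\theta_a(t-1).
\]
If $u$ is a child of $v$, then $\tau_u=2\tau_v$. So in each round of a block of $v$ that began at time $t'$, the difference $\theta_u-\theta_v$ changes by $\tau_v\xi_{t',u}$. It does not change when $v$ is inactive.

\emph{Proof of (a).}
For a child $u$ of $v$, define
\[
Z_u(t):=h_v\sum_{t'\le t}\xi_{t',u}\,\mathbf 1\{\text{a block of $v$ begins in round }t'\}.
\]
The indicator depends only on the signs of $v$ and its ancestors up to round $t'$. Hence $Z_u$ is an $(\F_t)$-martingale. All blocks begun by round $t$, except possibly the last, are complete by round $t-1$. Thus
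\[
\chi_t^u:=Z_u(t)-\bigl(\theta_u(t-1)-\theta_v(t-1)\bigr)
\qquad\text{satisfies}\qquad|\chi_t^u|\le h_v\le s_v/4.
\]
For a leaf $a$, let $\chi_t(a)$ be the sum of $\chi_t^u$ over the non-root nodes $u$ on its path. The clock differences telescope, so the martingale property gives
\begin{equation}\label{eq:decomp}
f_t(a)=\tau+\chi_t(a)-\E[\chi_{t+1}(a)\mid\F_t].
\end{equation}

The scales at least halve along each path. Hence $|\chi_t(a)|\le s_{\mathrm{root}}/2\le D/2$. If two leaves $a,a'$ have lowest common ancestor $v$, their shared terms cancel, and
\[
|\chi_t(a)-\chi_t(a')|\le2\cdot\frac{s_v}{4}\Bigl(1+\frac12+\frac14+\cdots\Bigr)=s_v\le d(a,a').
\]
Extend $\chi_t$ to $\A$ by $a\mapsto\min_{a'}\{\chi_t(a')+d(a,a')\}$, with the minimum over leaves, and clip it to $[-D/2,D/2]$. The extension is $1$-Lipschitz and $\F_t$-measurable. Extend $f_t$ to $\A$ as the positive part of the right side of \eqref{eq:decomp}. It is continuous, nonnegative and $\F_t$-measurable, and it is unchanged on the leaves.

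For $p_t$ as in the statement, it follows that $\E\ip{f_t}{p_t}\ge\tau+\E\ip{\chi_t-\chi_{t+1}}{p_t}$. Summation by parts gives
\[
\E\sum_{t=1}^T\ip{f_t}{p_t}\ge\Theta+\E\ip{\chi_1}{p_1}-\E\ip{\chi_{T+1}}{p_T}+\E\sum_{t=2}^T\ip{\chi_t}{p_t-p_{t-1}}.
\]
The two boundary terms total at least $-D$. Since $\chi_t$ is $1$-Lipschitz, $\ip{\chi_t}{p_t-p_{t-1}}\ge-W(p_t,p_{t-1})$. This proves (a).

\emph{Proof of (b).}
Write $\theta_v:=\theta_v(T)$. Start from the root $U_0$. Let $U_{j+1}$ be the child of $U_j$ with the smallest clock, breaking ties in a fixed order, and stop at a leaf $a^*$. Then $\sum_tf_t(a^*)=\theta_{a^*}$. The clocks of a pair of children average to the clock of their parent, so $\theta_{U_j}\le\Theta$ for all $j$.

Let $\mathcal G_j$ be generated by the signs, over all rounds, of the nodes of depth at most $j$. It determines $v=U_j$ and all active rounds of $v$. Suppose $v$ is internal and $\theta_v>0$. Given $\mathcal G_j$, the signs that start the blocks of $v$ are independent and uniform, across blocks and across pairs. The clocks of the $i$th pair of children are therefore $\theta_v\pm h_vS_i$, with $S_i$ as in Lemma~\ref{lem:walk} for $y=\theta_v/h_v$ and $b=b_v$. That lemma gives
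\[
\E[\theta_{U_{j+1}}\mid\mathcal G_j]
\le\frac{\theta_v}{1+0.3\sqrt{h_vb_v/\theta_v}}
\le\frac{\theta_v}{1+x_v},
\qquad
x_v:=\frac{\sqrt{s_vb_v}}{10\sqrt\Theta},
\]
where we used $h_v\ge s_v/8$, $\theta_v\le\Theta$ and $0.3/\sqrt8\ge0.1$. The final bound is trivial if $\theta_v=0$.

Hence $\theta_{U_j}\prod_{i<j}(1+x_{U_i})$, stopped at the leaf, is a supermartingale with initial value $\Theta$. At the leaf, the product is at least $1+\sum_ix_{U_i}\ge1+H/(10\sqrt\Theta)$. The tree is finite, so taking expectations proves (b).
\end{proof}

\end{document}
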